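# The Computational Price of Correlated Transitions in Factored State MDPs with Linear Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Factored State MDP (FSMDP) specifies local marginals of its transitions and lets the state variables be correlated arbitrarily. When the optimal value function is linear in a local basis, these correlations change neither the optimal policy nor the square-root regret attainable with unlimited computation. We ask whether they change the regret of *efficient* learners, and we find a threshold. Let $N$ be the problem size, and suppose that each variable of the next state remains noisy after any $r-1$ others are revealed. For $r\ge C_+\log N$, we give a polynomial-time algorithm with $\tilde O(\sqrt K)$ regret over $K$ episodes. For $r$ above the width of the cost network but below $C_-\log N$, the best regret exponent attainable in polynomial time is exactly $2/3$, unless NP = RP. Both behaviors occur with the same marginals and rewards. It follows that the polynomial-time $\sqrt K$ guarantee stated by Deng, Devic and Juba cannot hold in general unless NP = RP.

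## 1 Introduction

Factored MDPs (FMDPs) describe a large environment by many small state variables, each updated independently from a few parents. They can be learned from polynomially many samples, but the standard algorithms call a planning oracle (Kearns and Koller, 1999; Osband and Van Roy, 2014).

Deng, Devic and Juba (2022) proposed to remove the oracle by assuming that the optimal value function is linear in a local basis that permits variable elimination. They observed that Bellman backups then involve only local marginals of the transitions. This led them to drop independence and to introduce *Factored State* MDPs (FSMDPs).

For planning, dropping independence is indeed free. We ask: **how much independence does an efficient learner need?**

We measure independence by an order $r$. Transitions are *diffuse of order $r$* if every variable of the next state takes each value with constant probability, even given any $r-1$ other variables. Independent noise is diffuse of every order, while order 1 only constrains the marginals. For problems of size $N$ and constant width $\omega$, we determine the best exponent $x$ in a regret bound $\mathrm{poly}(N)K^{x}$ over $K$ episodes.

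| Order of the noise | Unlimited computation | Polynomial time, if NP ≠ RP |
|---|---|---|
| $r\ge C_+\log N$, including independent noise | $1/2$ | $1/2$ (**Thm. 1**) |
| $\omega<r\le C_-\log N$ | $1/2$ | $2/3$ (**Thms. 2, 3**) |

Our algorithm plans with a *pessimistic* linear program and explores only in its choice of the current action. The analysis has two parts: 1) the program is accurate at all states as soon as an optimal action is well estimated at most states; and 2) variable elimination shows that an action which is often optimal under one diffuse distribution is optimal on a large subcube, which every policy visits.

The lower bound hides a deterministic computation inside transitions that look almost uniform on any $C_-\log N$ variables. The learner can measure every unknown parameter at a constant cost per sample. To obtain useful samples for free, it must solve 3SAT.

### 1.1 Related Works

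Our planner is an approximate linear program (Schweitzer and Seidmann, 1985; de Farias and Van Roy, 2003), made compact as in Guestrin et al. (2003). Guestrin, Patrascu and Schuurmans (2002) let such a program direct exploration. Szita and Lőrincz (2009) learn FMDPs in polynomial time, with an approximate planner as the benchmark. Our action selection is a form of action elimination (Even-Dar et al., 2006).

MDPs with linear $Q^*$ and $V^*$ have polynomial sample complexity (Du et al., 2021), but are computationally hard for general features (Kane et al., 2022, 2023). We borrow three ideas from these hardness proofs: the weights encode a satisfying assignment, the learner picks literals from unsatisfied clauses, and the reduction replaces a vanishing reward signal by zero. Their instances obstruct finding a good policy at all. Ours have single bits as features, and good policies are easy to find, so the obstruction concerns only the rate of regret.

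The exponent $2/3$ is familiar from problems where information is costly for statistical reasons (Cesa-Bianchi et al., 2006; Hao et al., 2020), and we use the same balancing argument. Efficient learners are known under linear Bellman completeness (Golowich and Moitra, 2024; Fan, 2026), which we do not assume.

## 2 Preliminaries

We consider an episodic MDP with states $\mathcal S=[\kappa]^m$, actions $\mathcal A$, horizon $\tau\ge2$, a time-homogeneous kernel $P$, and an arbitrary initial distribution. Let $V^*_\ell$ and $Q^*_\ell$ be the optimal values at step $\ell$, and let $g_\ell(s,a)=V^*_\ell(s)-Q^*_\ell(s,a)\ge0$ be the *gap*. The expected regret over $K$ episodes, with $K$ known, is

$$\mathrm{Regret}(K)=\mathbb E\sum_{k=1}^K\sum_{\ell=1}^\tau g_\ell(s_{k,\ell},a_{k,\ell}).$$

### 2.1 Factored State MDPs and Diffuse Transitions

**Definition 1.** A *linear FSMDP of width $\omega$* has the following structure.

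- There are basis functions $h_0\equiv1,h_1,\dots,h_\phi$ with $|h_j|\le1$, where $h_j$ depends only on the variables $s[Z_j]$.
- For each action $a$, the law of $s'[Z_j]$ under $P(\cdot\mid s,a)$ depends on $s$ only through $s[\mathrm{Pa}_{j,a}]$.
- The reward is a sum of $l$ individually observed, 1-subgaussian components. The mean of the $i$th lies in $[0,1]$ and depends only on $a$ and $s[Z^R_{i,a}]$.
- Writing $V_w=\sum_jw_jh_j$, we have $V^*_\ell=V_{w^*_\ell}$ on all of $\mathcal S$, with $\|w^*_\ell\|_1\le W$ and $W\ge1$.
- The *cost network* of $a$ joins two variables if they share a scope $Z_j$, $\mathrm{Pa}_{j,a}$ or $Z^R_{i,a}$. It has an elimination order of induced width at most $\omega$.

The learner is given the basis, the scopes, the elimination orders and $W$. We put $t=\omega+1$, which bounds the size of every scope, and $N=\max\{m,|\mathcal A|,\tau,\phi+1,l,W\}$. A learner is *efficient* if it runs in time $(NK)^{O(1)}$.

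**Definition 2.** A distribution $\nu$ on $\mathcal S$ is *$(r,p)$-diffuse* if

$$\nu\big(s_i=v\mid s[U]=u\big)\ge p\qquad\text{for all }|U|<r,\ i\notin U,\text{ and all values }u,v.$$

An FSMDP is $(r,p)$-diffuse if every $P(\cdot\mid s,a)$ is.

This is a bounded-order variant of the condition of Santha and Vazirani (1986). It forces $p\le1/\kappa$, so the uniform distribution $\mathcal U$ is also $(r,p)$-diffuse. We treat $\kappa$, $\omega$ and $p>0$ as constants.

**Remark 1.** Suppose an arbitrarily correlated transition is followed by resampling each variable uniformly, independently with probability $\kappa p$. The result is $(r,p)$-diffuse for every $r$. Different actions may still lead to nearly disjoint sets of typical states.

## 3 Efficient Square-Root Regret Was Not Previously Established

Deng et al. (2022, Thms. 2–4) state an efficient $\tilde O(\sqrt K)$ guarantee with no noise assumption. Their planner finds linear functions lying above their own optimistic Bellman backups. Their regret analysis takes these inequalities to be equalities, but an optimistic backup need not be linear.

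For example, take two bits, the basis $\{1,s_1,s_2\}$, and the last step of an episode. Let action 0 have known mean reward $\frac12$, and let action 1 have mean $\frac12-\frac14(s_1+s_2)$. Then $V^*_\tau\equiv\frac12$. A bonus of $\frac14$ on action 1 turns the backup into $\frac12+\frac14\mathbb 1[s=00]$. Every linear $V$ above it satisfies

$$V(01)+V(10)=V(00)+V(11)\ge\tfrac54,$$

so $V$ has slack at least $\frac18$ at some state.

The example does not involve the transitions, so the same step fails under independent noise. **Thm. 3** shows that the general guarantee cannot be recovered unless NP = RP. We use the model of Deng et al., but none of their theorems.

## 4 Algorithm

A *context* consists of an action, one of its $d=\phi+l$ parent or reward scopes, and an assignment to that scope. Each pair $(s,a)$ *activates* $d$ contexts, out of $M\le|\mathcal A|d\kappa^t$. Let $n_k(c)$ count the activations of $c$ before episode $k$.

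Define

$$Q^w(s,a)=\bar R(s,a)+\mathbb E[V_w(s')\mid s,a],$$

where $\bar R$ is the mean reward. Thus $Q^*_\ell=Q^{w^*_{\ell+1}}$, with $w^*_{\tau+1}=0$. We obtain $\hat Q_k^w$ by replacing each mean reward component, and each $\mathbb E[h_j(s')\mid s,a]$ with $j\ge1$, by its empirical mean in the relevant context. An empty mean is zero. Put

$$b_k(s,a)=W\sum_{c\text{ activated by }(s,a)}\sqrt{\frac{2\iota}{\max\{1,n_k(c)\}}},\qquad \iota=\ln(2M\tau K^2).$$

By Azuma–Hoeffding and a union bound over contexts and sample sizes, with probability at least $1-1/K$ every episode $k$ satisfies

$$|\hat Q^w_k(s,a)-Q^w(s,a)|\le b_k(s,a)\qquad\text{for all }s,a\text{ and }\|w\|_1\le W.\tag{1}$$

Our planner *subtracts* the bonus:

$$\begin{aligned}\min_{w_2,\dots,w_\tau}\quad&\sum_{\ell=2}^\tau\mathbb E_{\mathcal U}V_{w_\ell}\\ \text{s.t.}\quad&V_{w_\ell}(s)\ge\hat Q_k^{w_{\ell+1}}(s,a)-b_k(s,a)\qquad\forall s,\ a,\ 2\le\ell\le\tau,\\&\|w_\ell\|_1\le W,\qquad w_{\tau+1}=0.\end{aligned}\tag{2}$$

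The remaining parameters are

$$\Lambda=(\phi+1)\kappa^t,\qquad\delta=\frac1{4\Lambda\tau^2},\qquad r_0=t^2\Big(\big\lfloor p^{-t}\ln(M/\delta)\big\rfloor+1\Big),$$

$$\gamma=\frac{p^{r_0}}{|\mathcal A|},\qquad\beta_k=Wd\sqrt{\frac{8\iota}{\gamma k}},\qquad\eta_k=8\Lambda\tau^2\beta_k.$$

Note that $r_0=O(\log N)$ and $1/\gamma=N^{O(1)}$.

> **Algorithm 1.** In episode $k=1,\dots,K$:
>
> 1. Solve (2) to obtain $\hat w$. If it is infeasible, take $\hat w=0$.
> 2. At step $\ell$ in state $s$, write $\hat Q=\hat Q_k^{\hat w_{\ell+1}}$. Call $a$ *plausible* if
> $$\hat Q(s,a)+b_k(s,a)+2\eta_k\ge\max_{a'}\big[\hat Q(s,a')-b_k(s,a')\big].$$
> 3. At each step, draw a fresh uniformly random ordering of $\mathcal A$ and play the first plausible action.

### 4.1 Stability of the Planner

A learner with low regret cannot estimate every context well. The first lemma shows that it need not. All lemmas of this section are proved in **Appx. A**.

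**Lemma 1.** Assume (1) for episode $k$. Suppose that for each $\ell\ge2$ there is a set $G_\ell\subseteq\mathcal S$ such that:

1. every $s\in G_\ell$ has an action $a$ with $g_\ell(s,a)=0$ and $b_k(s,a)\le\beta$;
2. $G_\ell$ has probability at least $1-\delta$ under $\mathcal U$ and under every $P(\cdot\mid s,a)$.

Then every optimal solution of (2) satisfies $\|V_{\hat w_\ell}-V^*_\ell\|_\infty\le8\Lambda\tau^2\beta$ for all $\ell\ge2$.

The tolerance $\delta$ does not depend on $\beta$. We may therefore ignore a fixed set of rare states while the error tends to zero.

### 4.2 Variable Elimination and Rare States

Condition 2 involves distributions that the learner may seldom sample. To compare them with those it does sample, we use the shape of the set on which an action is optimal. Call a set *$t$-local* if it is the solution set of constraints on at most $t$ variables each.

**Lemma 2.** For all $\ell$ and $a$, the set $\{s:g_\ell(s,a)=0\}$ is $t$-local.

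**Lemma 3.** Let $X$ be $t$-local. If $\nu(X)\ge\delta/M$ for some $(r_0,p)$-diffuse $\nu$, then $X$ contains a subcube that fixes at most $r_0$ variables.

For the uniform distribution, arguments like that of Lemma 3 appear in Hirsch (1998) and Trevisan (2004).

### 4.3 Runtime

Consider a constraint $0\ge\max_s\sum_if_i(s)$, where the $f_i$ are local functions whose table entries are affine in the LP variables. Given an elimination order of width $\omega$, Guestrin et al. (2003, Thm. 4.4) replace it by an equivalent linear system of size polynomial in $m$, $\kappa^{\omega+1}$ and the number of terms.

Program (2) has one such constraint for each $(\ell,a)$, so it is equivalent to an LP of polynomial size. Rational approximation of the roots and logarithms affects only constant factors. Hence **Alg. 1** is efficient.

## 5 Regret Analysis

The following bounds are proved in **Appx. B**.

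**Theorem 1.** There is a constant $C_+=C_+(\kappa,\omega,p)$ such that, on every $(r,p)$-diffuse linear FSMDP with $r\ge C_+\log N$, **Alg. 1** satisfies

$$\mathrm{Regret}(K)=O\Big(\big(|\mathcal A|M\tau+\tau^3\Lambda d\,\gamma^{-1/2}\big)W\sqrt{\iota K}\Big)=N^{O(1)}\sqrt{K\log(2K)}.$$

**Theorem 2.** On every $(r,p)$-diffuse linear FSMDP with $r>\omega$, an efficient learner achieves $\mathrm{Regret}(K)\le N^{O(1)}K^{2/3}\sqrt{\log(2K)}$.

For comparison, we record what the usual optimism argument gives without computational limits.

**Proposition 1.** On every linear FSMDP, a computationally unbounded learner achieves $\mathrm{Regret}(K)\le N^{O(1)}\sqrt{K\log(2K)}$.

The exponent $1/2$ is optimal, since all these classes contain two-armed bandits.

## 6 Lower Bound

**Theorem 3.** There is a constant $C_->0$ with the following property. Suppose that for some constants $C,\alpha>0$, an efficient learner achieves

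$$\mathrm{Regret}(K)\le N^{C}K^{2/3-\alpha}$$

on all $(\lceil C_-\log N\rceil,\frac14)$-diffuse linear FSMDPs with $\kappa=2$ and $\omega=0$. Then NP = RP. This holds even if the learner is given the transition kernel.

The proof is in **Appx. C**. From a formula we build a game with tokens whose prices depend on a satisfying assignment. Optimal moves preserve the total price, net of known fees. Every play either exhibits a satisfying assignment or ends with exponentially cheap tokens.

We hide the position of this game among pseudorandom bits. An action predicts those bits, and the unknown prices appear in the rewards only when a prediction is wrong. With prices scaled by $\varepsilon$, an efficient learner must either lose about $\varepsilon$ per episode or pay for about $\varepsilon^{-2}$ wrong predictions. These costs balance at $K^{2/3}$.

**Corollary 1.** Unless NP = RP, there are two families of linear FSMDPs with identical single-variable marginals, rewards and $Q^*$, such that one admits efficient learning with regret exponent $1/2$ and the other admits no exponent below $2/3$.

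*Proof.* Take the instances of **Thm. 3**, and replace each transition distribution by the product of its marginals. The basis functions are single bits, so backward induction gives the same $Q^*$. All marginals lie in $[\frac14,\frac34]$, so **Thm. 1** applies. ∎

**Remark 2.** Definition 1 lets parents depend on the action, as in Guestrin et al. (2003). The conflict with Deng et al. does not rest on this convention. For $r=1$, the union of our cost networks over all actions consists of isolated variables and disjoint cliques of size 13. The action set has polynomial size, which their paper allows.

**Discussion.** In the product version, the bits deviate from the predictions even under optimal play, so the prices are revealed at no cost. Correlation removes these free observations without changing any marginal.

## 7 Future Work

The degree of the polynomial in **Thm. 1** depends on $p$ and $\omega$, and we do not know whether this is necessary. Our results locate the threshold for $r$ only up to a constant factor. The lower bound uses polynomially many actions, and it leaves open the best exponent for a constant number of actions and small $r$.

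## Appendix A: Planner Proofs

**Proof of Lemma 1.** Let $D_\ell=V^*_\ell-V_{\hat w_\ell}$ and $\Delta=\max_{\ell\ge2}\|D_\ell\|_\infty$. By (1), $w^*$ is feasible for (2), so

$$\sum_{\ell\ge2}\mathbb E_{\mathcal U}D_\ell\ge0.\tag{3}$$

Take $s\in G_\ell$ and the action $a$ from condition 1. Feasibility of $\hat w$ and (1) give $V_{\hat w_\ell}(s)\ge Q^{\hat w_{\ell+1}}(s,a)-2\beta$, while $V^*_\ell(s)=Q^{w^*_{\ell+1}}(s,a)$. Hence

$$D_\ell(s)\le2\beta+\mathbb E[D_{\ell+1}(s')\mid s,a].$$

Let $u_\ell$ be the largest expectation of $D_\ell^+=\max\{D_\ell,0\}$ under the distributions in condition 2. Splitting according to membership in $G_\ell$ gives

$$u_\ell\le2\beta+u_{\ell+1}+\delta\Delta,\qquad u_{\tau+1}=0.$$

Thus $u_\ell\le\tau(2\beta+\delta\Delta)$. Since $|D|=2D^+-D$, inequality (3) yields

$$\sum_{\ell\ge2}\mathbb E_{\mathcal U}|D_\ell|\le2\tau^2(2\beta+\delta\Delta).$$

As a function on $\mathbb Z_\kappa^m$, $D_\ell$ has at most $\Lambda$ nonzero Fourier coefficients, each of modulus at most $\mathbb E_{\mathcal U}|D_\ell|$. Therefore

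$$\Delta\le2\Lambda\tau^2(2\beta+\delta\Delta)=4\Lambda\tau^2\beta+\Delta/2.\qquad∎$$

**Proof of Lemma 2.** The function $f=g_\ell(\cdot,a)$ is a sum of functions on scopes of the cost network of $a$. To eliminate variable $i$, collect the current terms containing it into one function $F_i$, which has at most $t$ variables, and replace $F_i$ by $\min_{s_i}F_i$. Eliminating all variables leaves $\min f$, so

$$f=\min f+\sum_i\big(F_i-\min_{s_i}F_i\big).$$

If $\min f>0$, the zero set is empty. Otherwise $\min f=0$, and $f$ vanishes exactly when each of these nonnegative summands does. ∎

**Proof of Lemma 3.** Let $n_0=r_0/t^2$, so that $(1-p^t)^{n_0}<\delta/M$. We build a partial assignment $u$ in $t$ rounds. Call a constraint *live* if some extension of $u$ violates it. After $i$ rounds we maintain that:

- $u$ fixes at most $itn_0$ variables;
- $\nu(X\mid u)\ge\delta/M$;
- each live constraint has at most $t-i$ free variables.

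Every live constraint has a free variable, because $\nu(X\mid u)>0$. In the next round, take a maximal family of live constraints with disjoint sets of free variables.

Suppose the family has at least $n_0$ members, and reveal the free variables of $n_0$ of them in turn. Together with $u$, this involves at most $r_0$ variables. So each of these constraints is violated with conditional probability at least $p^t$. Then $\nu(X\mid u)\le(1-p^t)^{n_0}$, a contradiction.

The family therefore has fewer than $tn_0$ free variables. Fix them so as to maximize the conditional probability of $X$. By maximality of the family, every live constraint loses a free variable, and all three properties persist. After $t$ rounds no constraint is live, so every extension of $u$ lies in $X$. ∎

## Appendix B: Full Regret Analysis

At the $i$th activation of a context $c$, we have $n_k(c)\ge i-\tau$. Every run therefore satisfies

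$$\sum_{k,\ell}b_k(s_{k,\ell},a_{k,\ell})\le WM\sqrt{2\iota}\,\big(\tau+2\sqrt{\tau K}\big).\tag{4}$$

Also, the expected regret of any one episode is at most $\tau l$.

### B.1 Proof of Theorem 1

Choose $C_+$ so that $C_+\log N\ge r_0$. Call episode $k$ *accurate* if (1) holds for it and $\|V_{\hat w_\ell}-V^*_\ell\|_\infty\le\eta_k$ for all $\ell\ge2$. This is determined before the episode starts.

In an accurate episode, $|\hat Q-Q^*_\ell|\le b_k+\eta_k$. Hence every optimal action $a^*$ is plausible, and every plausible action $a$ satisfies

$$g_\ell(s,a)\le2b_k(s,a)+2b_k(s,a^*)+4\eta_k.\tag{5}$$

*Heavy contexts.* For $\ell\ge2$ and a context $c$ with action $a$, let

$$X_{\ell,c}=\{s:\ (s,a)\text{ activates }c\text{ and }g_\ell(s,a)=0\}.$$

This set is $t$-local by Lemma 2. Call $(\ell,c)$ *heavy* if $X_{\ell,c}$ contains a subcube fixing at most $r_0$ variables.

Let $G_\ell$ be the complement of the union of the non-heavy sets $X_{\ell,c}$. By Lemma 3 and a union bound, $G_\ell$ satisfies condition 2 of Lemma 1. At a state of $G_\ell$, an optimal action activates only contexts $c$ for which $(\ell,c)$ is heavy.

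*Heavy contexts are sampled at a linear rate.* Fix a heavy pair $(\ell,c)$. Let $Y_k$ indicate that $s_{k,\ell}\in X_{\ell,c}$ and that the action of $c$ comes first in the ordering at that step. By diffuseness, $Y_k=1$ with probability at least $p^{r_0}/|\mathcal A|=\gamma$, whatever happened in earlier episodes.

For $k\ge16\iota/\gamma$, the Chernoff bound gives

$$\Pr\Big[\sum_{j<k}Y_j<\gamma k/4\Big]\le e^{-\gamma(k-1)/8}\le e^{-\iota}.$$

With probability at least $1-2/K$, none of these at most $\tau MK$ events occurs and (1) always holds.

*In that case all episodes are accurate.* We use induction on $k$. If $k<16\iota/\gamma$, then $\eta_k\ge2W$ and there is nothing to prove. Otherwise, optimal actions were plausible in all earlier episodes, so $Y_j=1$ implies that $c$ was activated in episode $j$. Thus $n_k(c)\ge\gamma k/4$ for every heavy pair. Lemma 1 applies with $\beta=\beta_k$ and gives error at most $\eta_k$.

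*Summation.* The played action is uniform among the plausible ones. In an accurate episode these include $a^*$, so $b_k(s,a^*)\le|\mathcal A|\,\mathbb E_a b_k(s,a)$. By (5),

$$\mathrm{Regret}(K)\le2\tau l+4|\mathcal A|\,\mathbb E\sum_{k,\ell}b_k(s_{k,\ell},a_{k,\ell})+4\tau\sum_k\eta_k.$$

Now apply (4) and $\sum_{k\le K}k^{-1/2}\le2\sqrt K$. ∎

### B.2 Proof of Theorem 2

Play uniformly random actions for $K_0=\lceil K^{2/3}\rceil$ episodes. Then solve (2) once, freeze the estimates, and act greedily with respect to $\hat Q$. Put

$$\gamma'=p^t/|\mathcal A|,\qquad\beta=Wd\sqrt{8\iota/(\gamma'K_0)}.$$

Each exploration episode activates each context at step 2 with probability at least $\gamma'$.

Suppose $K_0\ge8\iota/\gamma'$. With probability at least $1-2/K$, (1) holds and all counts are at least $\gamma'K_0/2$, so all bonuses are at most $\beta$. Lemma 1 with $G_\ell=\mathcal S$ then bounds every greedy gap by $2\beta+16\Lambda\tau^2\beta$. If instead $K_0<8\iota/\gamma'$, then $\beta\ge l$ and this bound is trivial. In both cases,

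$$\mathrm{Regret}(K)\le\tau l(K_0+2)+18\Lambda\tau^3\beta K.\qquad∎$$

### B.3 Proof of Proposition 1

After seeing the initial state $s_1$, maximize $V_{w_1}(s_1)$ subject to $\|w_\ell\|_1\le W$, $w_{\tau+1}=0$, and the nonconvex constraints

$$V_{w_\ell}(s)\le\max_a\big[\hat Q_k^{w_{\ell+1}}(s,a)+b_k(s,a)\big]\qquad\forall s,\ell.$$

Play an action attaining the maximum on the right, or arbitrarily if the program is infeasible.

Under (1), $w^*$ is feasible, so $V^*_1(s_1)\le V_{w_1}(s_1)$. The played action satisfies $V_{w_\ell}(s)\le Q^{w_{\ell+1}}(s,a)+2b_k(s,a)$. Telescoping bounds the regret of the episode by twice its expected total bonus, and (4) completes the proof. ∎

## Appendix C: Lower Bound Construction

Fix a 3-CNF formula $\psi$ on $n$ variables, with $n$ large. In the analysis, $\theta$ is a satisfying assignment and $[u]\in\{0,1\}$ is the value of the literal $u$ under $\theta$. Only the prices below depend on $\theta$.

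### C.1 The Token Game

For literals $u,v$ and levels $0\le q\le n$, there are two kinds of tokens. A *single* $\langle q;u\rangle$ has price $2^{-q}[u]$, and an ordered *pair* $\langle q;u,v\rangle$ has price $2^{-q}[u][v]$. The game starts with $\langle0;u\rangle$ and $\langle0;\neg u\rangle$ for one fixed literal $u$, so the initial total price is 1.

A move at a level $q<n$ removes some tokens, and the player selects an option $o\in\{1,2,3\}$.

| Move | Removes | Adds |
|---|---|---|
| Cancel | $\langle q;u,v\rangle$ and $\langle q;u,\neg v\rangle$ | $\langle q;u\rangle$ under every option |
| Test a clause $v_1\vee v_2\vee v_3$ | $\langle q;u\rangle$ | $\langle q;u,v_o\rangle$ |
| Split | $\langle q;u,v\rangle$ | Option 1: two copies each of $\langle q+1;u\rangle$ and $\langle q+1;v\rangle$, for a fee $2^{-q}$. Options 2, 3: nothing. |

All other fees are zero. The *loss* of an option is the price removed, minus the price added, plus the fee. For each move, **every loss is nonnegative and some option has loss zero**. This follows from the identities

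$$[u][v]+[u][\neg v]=[u],\qquad[u]=\max_o\,[u][v_o],\qquad[u][v]=\max\{[u]+[v]-1,\,0\}.$$

A scheduler chooses the move, breaking ties lexicographically. It idles if no token lies below level $n$. Otherwise, at the lowest occupied level $q$, it follows the first applicable rule.

1. Cancel, if possible.
2. If a single $\langle q;u\rangle$ is present, Test it with a clause that contains no literal $v$ for which $\langle q;u,v\rangle$ is present. If there is no such clause, call the position *winning* and idle.
3. Split a pair.

In a winning position, the literals $v$ with $\langle q;u,v\rangle$ present are consistent and meet every clause. So $\psi$ is satisfiable.

**Lemma 4.** Within $24n^3$ moves, every play either reaches a winning position or ends with at most $8n^2$ tokens, all at level $n$. No token type ever has more than $8n^2$ copies.

*Proof.* Suppose that level $q<n$ holds at most $8n^2$ tokens, all singles, when it becomes the lowest level. Consider the potential $3\,\#\text{singles}+2\,\#\text{pairs}$ at this level. Cancel and Test lower it by 1, and Split lowers it by 2. So the level takes at most $24n^2$ moves and never holds more than $8n^2$ singles.

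A Test never duplicates a pair. At the first Split, the level has no singles and no possible Cancel, so it holds at most $2n\cdot n$ pairs. Only Splits follow, and they put at most $8n^2$ singles on level $q+1$. The lemma follows by induction. ∎

Give each token type $8n^2$ slots, and let $E$ be the set of all slots. A position is a vector $x\in\{0,1\}^E$. Write $\pi_e$ for the price of slot $e$, and $\pi(\cdot)$ for the total price of a position or a set of slots.

An *instruction* $I$ is a move with specified slots. It consists of a set $\mathrm{In}$, sets $\mathrm{Out}_o$ disjoint from $\mathrm{In}$, and fees $f_o$. The idle instruction has empty sets and no fees. There are $n^{O(1)}$ instructions, and

$$\mathrm{loss}(I,o)=\pi(\mathrm{In})-\pi(\mathrm{Out}_o)+f_o.$$

Let $\mathrm{Sched}(x)$ be the scheduler's instruction, using the first occupied slots for $\mathrm{In}$ and the first vacant slots for $\mathrm{Out}_o$. It is idle if there are too few vacant slots, which by Lemma 4 never happens during a play.

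### C.2 Hiding a Position in Noise

Fix $1\le r\le\lceil\log_2n\rceil$. Put $\xi=2^{-r}/3$, $H=3r^22^r$ and $B=2H+1$. Each slot $e$ is represented by $B$ *data bits* $y_{e,i}$, indexed by *lanes* $i\in\mathbb Z_B$.

We use a small-bias generator (Naor and Naor, 1993; Alon et al., 1992). This is an efficiently computable map $\Gamma$ from seeds of length $O(\log(|E|H/\xi))$ to $\{0,1\}^{E\times[H]}$. For a uniform seed, every nonempty parity $\chi$ of its outputs has *bias* $|\mathbb E(-1)^\chi|\le\xi/2$.

For a lane $j$ and a seed $\sigma$, define the *fill* of the other lanes by

$$F_{j,\sigma}(e,j+k)=\Gamma(\sigma)_{e,k},\qquad F_{j,\sigma}(e,j-k)=1-\Gamma(\sigma)_{e,k}\qquad(k\in[H]).$$

Choose $L=O(\log n)$ with $L\ge r+2$, large enough to encode all triples $(I,j,\sigma)$ as elements of $\mathbb F=\mathrm{GF}(2^L)$. Unused elements decode to a fixed triple. A *register* is a bit string $\mathbf c=(c_1,c_2,c_3,c_4)\in\mathbb F^3\times\{0,1\}$. Its *content* is the triple decoded from $c_3+c_1c_2+c_4\mathbf 1$, where $\mathbf 1$ is the all-ones vector.

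The distribution $\mathrm{Enc}(x)$ on pairs $(y,\mathbf c)$ is sampled as follows.

1. Draw $j,\sigma,c_1,c_2,c_4$ uniformly and independently.
2. Put $x$ in lane $j$ and $F_{j,\sigma}$ in the other lanes.
3. Set $c_3$ so that $c_3+c_1c_2+c_4\mathbf 1$ is the code of $(\mathrm{Sched}(x),j,\sigma)$.

**Lemma 5.** Under $\mathrm{Enc}(x)$, we always have $\sum_iy_{e,i}=H+x_e$. Each register bit is uniform, and $\Pr[y_{e,i}=1]=(H+x_e)/B$. The distribution is $(r,\frac14)$-diffuse.

*Proof.* Lanes $j+k$ and $j-k$ hold complementary bits, and the offset $i-j$ is uniform. This gives both claims about $y$. The bits of $c_3$ are uniform because of $c_4$, and the other register bits are uniform by definition.

We next show that the parity of any nonempty set $U$ of at most $r$ bits has bias at most $\xi$.

Suppose that $U$ meets the register, and condition on $(j,\sigma)$, which fixes $y$ and the content. If $U$ misses $c_3$, the parity is unbiased. Otherwise it equals $\langle v,c_1c_2\rangle$ plus an affine function of $(c_1,c_2,c_4)$, for some $v\ne0$. Distinct values of $c_1$ give distinct linear maps $c_2\mapsto\langle v,c_1c_2\rangle$. So for all but one value of $c_1$, the parity is a nonconstant affine function of $c_2$. Its bias is at most $2^{-L}\le\xi$.

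Now suppose that $U$ contains only data bits. Call $j$ *bad* if it is the lane of a bit of $U$, or if $2j$ is the sum of two such lanes. Since $B$ is odd, at most $r^2$ lanes are bad. For every other $j$, the bits of $U$ are distinct outputs of $\Gamma$, up to negation. The bias is at most $r^2/B+\xi/2\le\xi$.

By Fourier inversion, each assignment to $k\le r$ bits has probability between $\frac23 2^{-k}$ and $\frac43 2^{-k}$. Taking ratios gives conditional probabilities of at least $\frac14$. ∎

### C.3 The FSMDP

Let $\tau=24n^3+1$ and $0<\varepsilon\le\frac14$. A state of $\mathcal M_\theta$ is $s=(y,\mathbf c,z)$, where $z$ is one further bit. Initially $z=0$, and $(y,\mathbf c)$ is drawn from $\mathrm{Enc}$ of the starting position.

**Actions.** An action is $a=(\hat{\mathbf c},o)$, where $\hat{\mathbf c}$ is a register and $o\in\{1,2,3,\mathrm{cash}\}$. Let $(I,j,\sigma)$ be the content of $\hat{\mathbf c}$. The action makes predictions $\hat y_{e,i}$ for some data bits and determines a position $x'$.

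- Outside lane $j$, it predicts the fill $F_{j,\sigma}$.
- If $o\ne\mathrm{cash}$, then in lane $j$ it predicts 1 on $\mathrm{In}$ and 0 on $\mathrm{Out}_o$. We set $x'_e=0$ on $\mathrm{In}$, $x'_e=1$ on $\mathrm{Out}_o$, and $x'_e=y_{e,j}$ elsewhere.
- If $o=\mathrm{cash}$, it predicts 0 throughout lane $j$, and $x'=0$.

**Transitions.** Draw $(y',\mathbf c')\sim\mathrm{Enc}(x')$. Independently, set $z'=1$ with probability $\frac34$ after cash and $\frac14$ otherwise.

**Rewards.** There are $l=m+1$ independent Bernoulli components. Each has mean $\frac12$ plus the following shift.

| Component | Shift |
|---|---|
| Register bit | $-\frac14$ if it differs from the corresponding bit of $\hat{\mathbf c}$, else $0$ |
| Data bit $(e,i)$ | $\varepsilon\pi_e(y_{e,i}-\hat y_{e,i})$ if it is predicted, else $0$ |
| The bit $z$ | $-z/4$ |
| The action | $\frac1{16}$ for cash, else $-\varepsilon f_o$ |

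The basis consists of the constant and the individual bits. For a fixed action, each $x'_e$ is a constant or a single bit of $s$. By Lemma 5, every variable therefore has at most one parent, and the kernel is $(r,\frac14)$-diffuse. All cost networks are edgeless. The scheduler affects only the correlations.

Call a step *regular* if $\hat{\mathbf c}=\mathbf c$ and cash is chosen exactly when $\ell=\tau$. Define

$$\Phi(s)=\sum_e\pi_e\Big(\sum_iy_{e,i}-H\Big).$$

**Lemma 6.** At every state, $V^*_\ell(s)=\varepsilon\Phi(s)-z/4+\mathrm{const}_\ell$. A regular step with $\ell<\tau$ has gap $\varepsilon\,\mathrm{loss}(I,o)$, and every irregular step has gap at least $\frac1{16}$.

*Proof.* Let $\Sigma$ be the sum of $\pi_e(y_{e,i}-\hat y_{e,i})$ over all predicted bits. The fill of each slot sums to $H$, so the lanes other than $j$ contribute $\Phi(s)-\sum_e\pi_ey_{e,j}$. Adding lane $j$, we obtain for every state

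$$\Sigma+\pi(x')-f_o=\Phi(s)-\mathrm{loss}(I,o)\quad(o\ne\mathrm{cash}),\qquad\Sigma=\Phi(s)\quad(o=\mathrm{cash}).$$

Also $\Phi(s')=\pi(x')$ by Lemma 5. Assume the formula for $V^*_{\ell+1}$ when $\ell<\tau$. With $\mathrm{dist}$ denoting Hamming distance, we get

$$Q^*_\ell(s,a)=\varepsilon\Phi(s)-\frac z4-\frac{\mathrm{dist}(\mathbf c,\hat{\mathbf c})}4+\mathrm{const}+\begin{cases}\frac1{16}&\ell=\tau,\ o=\mathrm{cash},\\[2pt]-\varepsilon\,\mathrm{loss}(I,o)-\varepsilon\pi(x')&\ell=\tau,\ o\ne\mathrm{cash},\\[2pt]\frac1{16}-\frac3{16}&\ell<\tau,\ o=\mathrm{cash},\\[2pt]-\varepsilon\,\mathrm{loss}(I,o)-\frac1{16}&\ell<\tau,\ o\ne\mathrm{cash}.\end{cases}$$

The maximum is attained by $\hat{\mathbf c}=\mathbf c$, together with cash if $\ell=\tau$ and an option of zero loss otherwise. This proves the formula by backward induction, and the gaps can be read off. ∎

All nonconstant weights have magnitude at most $\frac14$, and the constant weight is $V_\ell^*(0)\in[0,\tau l]$. So $\mathcal M_\theta$ is a linear FSMDP of width 0 with $W=m+\tau l$. Its size $N=n^{O(1)}$ does not depend on $\varepsilon$ or $\theta$. For $r=\lceil\log_2n\rceil$, we have $r\ge C_-\log N$ with an absolute constant $C_->0$.

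### C.4 Proof of Theorem 3

The argument works for every $r$ allowed above, including the case $r=1$, $B=13$ of Remark 2. We may assume $\alpha<\frac13$. Let $\varepsilon$ be the largest power of $\frac12$ with $\varepsilon^\alpha\le N^{-C-3}$, and put

$$K=\varepsilon^{-3},\qquad J=\lceil\varepsilon^{\alpha-2}\rceil.$$

Both are $n^{O(1)}$. Call an episode regular if all its steps are regular.

Run the learner in the following experiment. Stop with *success* as soon as an episode that has been regular so far reaches a winning position. Stop with *failure* at the end of the $J$th irregular episode, at the end of episode $K$, or when the learner exceeds its time bound.

**The experiment succeeds on $\mathcal M_\theta$.** While an episode is regular, its encoded positions form a play of the token game. Consider a regular episode that does not win. By Lemma 4, its position at step $\tau$ has price at most $8n^22^{-n}\le\frac12$. Since the initial price is 1 and fees are nonnegative, its losses sum to at least $\frac12$. By Lemma 6, its gaps sum to at least $\varepsilon/2$.

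On failure, there are thus either $J$ irregular episodes, or at least $K-J\ge K/2$ regular episodes that do not win. The total gap is at least

$$\min\{J/16,\ \varepsilon K/4\}=J/16.$$

Gaps are nonnegative, so Markov's inequality gives

$$\Pr_\theta[\text{failure}]\le\frac{16N^C\varepsilon^{3\alpha-2}}{J}\le16N^C\varepsilon^{2\alpha}=o(1).$$

**The experiment can be run without $\theta$.** Let $\mathcal M_0$ be the same environment with the shifts of all data bits set to zero. It is defined for every formula $\psi$. It can be simulated in polynomial time, up to exponentially small error in sampling a uniform lane.

We compare the transcripts of the stopped experiment under $\mathcal M_\theta$ and $\mathcal M_0$. We use the chain rule for relative entropy and the bound

$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+x)\,\big\|\,\mathrm{Ber}(\tfrac12)\big)\le4x^2.$$

There are three kinds of episodes.

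- An irregular episode contributes at most $4\tau m\varepsilon^2$, and there are at most $J$ of them.
- In a regular episode that does not win, every prediction before step $\tau$ is correct. At step $\tau$, at most $8n^2$ predictions are wrong, each in a slot of price at most $2^{-n}$. The episode contributes at most $32n^24^{-n}$.
- The successful episode stops before any wrong prediction, so it contributes nothing.

The total divergence is at most

$$4J\tau m\varepsilon^2+32Kn^24^{-n}\le8N^2\varepsilon^\alpha+o(1)=o(1).$$

By Pinsker's inequality, the experiment on $\mathcal M_0$ succeeds with probability $1-o(1)$ whenever $\psi$ is satisfiable. If $\psi$ is unsatisfiable, there is no winning position and it never succeeds. The experiment takes polynomial time, so 3SAT is in RP. ∎
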